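# Optimal graph-based baselines for causal structure learning: which constraints carry information, and how much

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph-based predictor (GBP) scores the unobserved edges of a causal graph using only the rows of the edge matrix revealed by interventions. It serves as a baseline for causal structure learning. We determine how good such a baseline can be. Intervention targets are uniformly random, the numbers of intervened and non-intervened nodes both diverge, and performance is the expected AUC on pairs of non-intervened nodes. We construct one spectral predictor that is asymptotically minimax optimal, at each fixed edge density in $(0,1)$, under every constraint inherited by induced subgraphs. It does not need to know the constraint. It is also asymptotically Bayes optimal in latent network models, including sparse ones under a degree condition. We show that such a constraint guarantees an advantage over random guessing at every attainable density if and only if it contains none of six explicit graph classes. For any family of forbidden subgraphs that permits positive density, the minimax AUC tends to $1-\tau/2$ as the density decreases to zero. Here $\tau$ is the Turán density of the family obtained by merging nodes with a common parent. Finally, the transitivity assuming predictor of Richter, Bhamidi and Mukherjee is NP-hard to approximate in the worst case.

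**Keywords** Causal structure learning · Interventional data · Baselines · Hereditary graph properties · Turán density · Graph limits

## 1 Introduction

Methods for causal structure learning (CSL) are often assessed on perturbation screens. Some interventions are shown to the method, and the effects of the others are held out. A good score is evidence of causal learning only if the same score could not have been obtained from the observed part of the graph alone.

Richter et al. (2023) formalized this point through *graph-based predictors* (GBPs). Their observed indegree predictor (OIP) scores a pair by how often its target responded to the available interventions. They prove that it beats random guessing in expectation for a class of random graphs. They also give a general recipe that turns a constraint on the graph into a GBP by averaging over compatible graphs. For transitivity this yields the transitivity assuming predictor (TAP), and they ask whether it can be simulated consistently on large graphs.

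The recipe raises three questions. Which constraints make the observed rows informative about the others? How high a baseline does a given constraint support? Can that baseline be computed? We answer these questions in the limit of large graphs.

Several lines of work are related. Petersen (2025) derives the behaviour of evaluation metrics under random guessing. Chevalley et al. (2025) study the recovery of a causal order from random interventions on an acyclic graph. Li et al. (2023) predict links from sampled rows of a network. In an undirected network the observed rows reveal part of every other row. In a directed graph they reveal only the *incoming* edges of a non-intervened node, and this asymmetry drives our results. Our predictor represents an intervention by the spectral coordinates of its target in the matrix of observed responses. Ahlmann-Eltze et al. (2025) used this idea in a linear baseline that deep perturbation models failed to outperform. Tang et al. (2013) proved universal consistency of spectral embeddings for classifying nodes.

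Our contributions are the following.

- *One optimal baseline.* A stratified version of the OIP is asymptotically minimax optimal for every hereditary constraint at every fixed attainable density (Theorem 3.3). It is also asymptotically Bayes optimal in latent models, including sparse ones whose degrees grow fast enough (Theorem 3.2).
- *The informative constraints.* Exactly six minimal graph classes prevent a hereditary constraint from guaranteeing an advantage at all attainable densities (Theorem 3.5).
- *The value of a constraint.* For forbidden subgraphs we give a formula of Erdős–Stone type for the low-density limit of the minimax AUC (Theorem 3.8).
- *Hardness of the TAP.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure simulates the TAP accurately on all inputs (Theorem 3.9).

Section 2 fixes the set-up. Section 3 contains the predictor and the theorems, and Sect. 4 discusses their limits. The main proofs are in the Appendix.

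## 2 Notation and background

### 2.1 Contextualization within CSL

Let $G=(V,E)$ be a directed graph on $p$ nodes, where $E[u,v]=1$ means that intervening on $u$ affects $v$. Cycles are allowed, including 2-cycles. Self-edges are ignored. The *density* of $G$ is the fraction of ordered pairs of distinct nodes that are edges.

**Assumption 2.1** The set $\mathcal I$ of available interventions is a uniformly random $m$-subset of $V$, independent of $G$. As $p\to\infty$, we have $N:=\min(m,p-m)\to\infty$.

Put $U=V\setminus\mathcal I$, and let $S$ be the set of ordered pairs of distinct nodes of $U$. A GBP is any rule, possibly randomized, that maps the rows of $E$ indexed by $\mathcal I$ to real scores $R[e]$, $e\in S$. As in Theorem 3.5 of Richter et al. (2023), we evaluate on $S$. When $m=o(p)$, this omits a vanishing fraction of the unobserved pairs.

Let $\langle\cdot\rangle$ denote the average over independent uniform $e,e'\in S$, and let $d=\langle E[e]\rangle$. Symmetrizing the Wilcoxon–Mann–Whitney statistic gives

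$$\mathrm{AUC}(R)=\frac12+\frac{\big\langle \operatorname{sgn}(R[e]-R[e'])\,(E[e]-E[e'])\big\rangle}{4d(1-d)}. \tag{2.1}$$

We set $\mathrm{AUC}=1/2$ if $d\in\{0,1\}$.

A *constraint* is a class $\mathcal C$ of graphs closed under isomorphism. It is *hereditary* if it is closed under taking induced subgraphs, that is, if it remains true when some variables are not measured. Transitive closedness, acyclicity and the absence of any list of motifs are hereditary.

### 2.2 Notation and basic definitions

**Definition 2.2** A *latent model* $Q$ assigns measurably to each $(x,y)\in[0,1]^2$ a law $Q(x,y)$ on $\{0,1\}^2$, such that exchanging $x$ and $y$ exchanges the two coordinates. The random graph $G(p,Q)$ is drawn as follows. Take iid uniform variables $x_v$. Then, independently for each unordered pair, draw $(E[u,v],E[v,u])$ from $Q(x_u,x_v)$.

We write $W(x,y)$ for the probability of an edge from $x$ to $y$, and call $\delta=\iint W$ the density of $Q$. We say that $Q$ *satisfies* $\mathcal C$ if $G(p,Q)\in\mathcal C$ almost surely for all $p$. A number $\delta\in(0,1)$ is *attainable* for $\mathcal C$ if it is the density of such a $Q$.

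A graph sequence *converges* to $Q$ if, for each $n$, its induced subgraph on $n$ random distinct nodes converges in law to $G(n,Q)$. Every sequence with $p\to\infty$ has a subsequence converging to some latent model (Diaconis and Janson 2008, Sect. 9). If the graphs lie in a hereditary class, the limit satisfies that class.

Observed rows carry information about the incoming edges of a node. We record this information as follows.

**Definition 2.3** The *profile* of $y\in[0,1]$ is $z(y)=(z_D(y))_D$, where $D$ runs over the dyadic intervals and $z_D(y)=\int_DW(x,y)\,dx$. For independent uniform $x,y,x',y'$, put

$$\overline W(z(x),z(y))=\mathbb E\big[W(x,y)\mid z(x),z(y)\big],$$

$$\Gamma(Q)=\mathbb E\big|\overline W(z(x),z(y))-\overline W(z(x'),z(y'))\big|.$$

By Lebesgue's differentiation theorem there is a measurable $w$ with $W(x,y)=w(x,z(y))$ almost everywhere. If $\mu_z$ is the conditional law of $x$ given $z(x)=z$, then

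$$\overline W(z,z')=\int w(x,z')\,\mu_z(dx). \tag{2.2}$$

We call $Q$ *flat* if $\overline W$ is almost surely constant, which is equivalent to $\Gamma(Q)=0$. The link between optimal ranking and mean differences such as $\Gamma$ is classical (Clémençon et al. 2008).

## 3 Construction and theory

### 3.1 Stratified observed indegree predictor

The OIP pools all interventions. To predict the row of $u$, we pool only interventions on nodes that respond to other interventions as $u$ does.

**Definition 3.1** The *stratified observed indegree predictor* (S-OIP) is computed as follows.

1. Split $\mathcal I$ at random into $\mathcal I_1$ and $\mathcal I_2$, with $|\mathcal I_1|=\lfloor m/2\rfloor$. Put $V'=V\setminus\mathcal I_1$. Let $X$ be the submatrix of $E$ on $\mathcal I_1\times V'$ and $\hat d$ its mean entry. Set $k=1+\lfloor(\log(1+\hat dN))^{1/2}\rfloor$.
2. Take $k$ leading right singular vectors $\phi_1,\dots,\phi_k$ of $X$, scaled to have mean square one. Round their entries towards zero to multiples of $1/k$, except that entries of absolute value above $k$ are replaced by $0$. Call the results $\hat\phi_i$.
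3. Partition $V'$ into *strata* according to the value of $(\hat\phi_1,\dots,\hat\phi_k)$. For $[u,v]\in S$ with $u$ in stratum $c$, set

$$R[u,v]=\frac{|\{i\in\mathcal I_2\cap c:E[i,v]=1\}|\,/\,|\mathcal I_2|}{|(U\cap c)\setminus\{v\}|\,/\,(|U|-1)}.$$

The main cost is one truncated singular value decomposition. Partitions of this kind are familiar from weak regularity (Frieze and Kannan 1999).

**Theorem 3.2** *Let Assumption 2.1 hold, and let $Q$ have density $\delta\in(0,1)$.*

*(a) For every deterministic graph sequence converging to $Q$,*

$$\liminf\mathbb E[\mathrm{AUC}(\text{S-OIP})]\ \ge\ \mathrm{AUC}^*(Q):=\frac12+\frac{\Gamma(Q)}{4\delta(1-\delta)}.$$

*(b) Let $G$ be obtained from $G(p,Q)$ by keeping each edge independently with probability $\rho=\rho_p$. Suppose that $\rho\to\rho_\infty\in[0,1]$, $\rho p\ge\log p$ and $\rho N\to\infty$. Then*

$$\mathbb E[\mathrm{AUC}(\text{S-OIP})]\to\frac12+\frac{\Gamma(Q)}{4\delta(1-\rho_\infty\delta)}.$$

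*No sequence of GBPs has a larger limit superior, even if it depends on $Q$ and $\rho$.*

The proof is in Appendix A.1. Part (b) covers the latent network model for which Richter et al. (2023) analyse the OIP. Part (a) assumes no generative model, and this is what yields worst-case optimality.

Let $\mathcal C_p(\delta)$ be the set of $p$-node graphs in $\mathcal C$ with density within $p^{-1/3}$ of $\delta$.

**Theorem 3.3** *Let $\mathcal C$ be hereditary and $\delta$ attainable. Under Assumption 2.1, both*

$$\sup_{\text{GBPs }\Theta}\ \min_{G\in\mathcal C_p(\delta)}\mathbb E[\mathrm{AUC}(\Theta)]\qquad\text{and}\qquad\min_{G\in\mathcal C_p(\delta)}\mathbb E[\mathrm{AUC}(\text{S-OIP})]$$

*converge to*

$$\alpha(\mathcal C,\delta):=\inf\{\mathrm{AUC}^*(Q):Q\text{ satisfies }\mathcal C\text{ and has density }\delta\}.$$

*The infimum is attained.*

The proof is in Appendix A.2. Thus a predictor tailored to $\mathcal C$ has asymptotically no better guarantee than the S-OIP, which never uses $\mathcal C$. It remains to evaluate $\alpha(\mathcal C,\delta)$.

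### 3.2 Constraints that carry information

**Definition 3.4** Define six hereditary classes.

- $\mathcal O_1$: the *symmetric graphs*, in which $E[u,v]=E[v,u]$.
- $\mathcal O_2$: the *tournaments*, in which $E[u,v]=1-E[v,u]$.
- $\mathcal O_3$: the *hub graphs*, in which each node has edges to all other nodes or to none.
- $\mathcal O_4$: the *facing graphs*. The nodes stand on a line, each faces left or right, and each has edges to exactly the nodes it faces.
- $\mathcal O_5$: the subgraphs of facing graphs that keep all nodes and exactly one edge of every 2-cycle. The other edges may be kept or deleted freely.
- $\mathcal O_6$: the complements of the graphs in $\mathcal O_5$.

**Theorem 3.5** *For a hereditary class $\mathcal C$, the following are equivalent.*

1. *$\alpha(\mathcal C,\delta)>1/2$ for every attainable $\delta$.*
2. *$\mathcal C$ contains none of $\mathcal O_1,\dots,\mathcal O_6$.*

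The proof is in Appendix A.3. Excluding one induced subgraph from each class, of any size, therefore forces the S-OIP to beat random guessing by a fixed margin on all large graphs of a given density.

No class can be dropped from the list, because none contains another:

- The classes $\mathcal O_1$ and $\mathcal O_2$ use disjoint sets of two states of a node pair. The others use at least three states.
- The classes $\mathcal O_3$ and $\mathcal O_4$ have $2^{O(p\log p)}$ members on $p$ nodes, against $2^{\Omega(p^2)}$ for the rest. On three nodes, the empty graph is a hub graph but not a facing graph. The reverse holds for the transitive tournament.
- Members of $\mathcal O_5$ have no 2-cycles and split into two acyclic parts, which not all tournaments do. Complementation handles $\mathcal O_6$.

**Remark 3.6** Hub graphs are transitively closed, and choosing hubs independently with probability $\delta$ gives a flat model. So transitivity alone guarantees nothing: its minimax AUC is $1/2$ at every density. The other five classes each contain a graph that is not transitively closed. Hence a hereditary class of transitively closed graphs satisfies Theorem 3.5(1) exactly when it omits some hub graph. Any bound on the size of the strongly connected components suffices.

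### 3.3 The value of forbidding a motif

Let $\mathcal F$ be a finite or infinite family of graphs, each with at least one edge. Let $\mathrm{Forb}(\mathcal F)$ be the class of graphs with no subgraph, induced or not, isomorphic to a member of $\mathcal F$.

**Definition 3.7** Two nodes of $F$ are *siblings* if they have a common parent. Let $\widetilde F$ be the quotient of $F$ by the equivalence relation generated by siblings. Loops created by the quotient are kept.

Call a loopless graph $B$, possibly with 2-cycles, *admissible* if there is no homomorphism (edge-preserving map) $\widetilde F\to B$ for any $F\in\mathcal F$ without 2-cycles. Put

$$\tau(\mathcal F)=\sup\big\{|E(B)|/|V(B)|^2:\ B\text{ admissible}\big\}.$$

This is a Turán density for directed graphs, of the kind studied by Brown et al. (1973).

**Theorem 3.8** *Let $\mathcal C=\mathrm{Forb}(\mathcal F)$ and $\tau=\tau(\mathcal F)$. If $\tau=0$, no density is attainable. If $\tau>0$, all sufficiently small densities are attainable, every attainable $\delta$ satisfies*

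$$\alpha(\mathcal C,\delta)\ \ge\ \frac12+\frac{1-\tau}{2(1-\delta)}, \tag{3.1}$$

*and*

$$\lim_{\delta\downarrow0}\alpha(\mathcal C,\delta)=1-\frac\tau2 .$$

*If some $B$ attains the supremum defining $\tau$, then (3.1) is an equality for $0<\delta\le\tau/(2|V(B)|)$.*

The proof is in Appendix A.4, where the following values are also checked.

**Example**

| Forbidden motif | $\tau$ | Low-density minimax AUC |
|---|---|---|
| Feed-forward loop $a\to b\to c$, $a\to c$ | $1$ | $1/2$ |
| Directed cycle of one given length $\ell\ge3$ | $1/2$ | $3/4$ |
| Directed path with $h\ge2$ edges | $(h-1)/(2h)$ | $3/4+1/(4h)$ |
| Diamond $a\to b\to d$, $a\to c\to d$ | $1/4$ | $7/8$ |

The two orientations of a triangle behave very differently. Forbidding the feed-forward loop gives an advantage by Theorem 3.5, but the advantage vanishes with the density. Forbidding the feedback triangle is worth as much in this limit as forbidding all directed cycles, for which $\tau$ is also $1/2$.

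### 3.4 Hardness of the transitivity assuming predictor

Let $\mathcal X$ be the set of graphs on $V$ whose transitive closure agrees with the observed rows. The score $\Theta_{\rm TAP}[u,v]$ is the fraction of graphs in $\mathcal X$ with a path from $u$ to $v$ (Richter et al. 2023, Definition 3.12).

**Theorem 3.9** *Fix $\varepsilon\in(0,1/4)$. Given some rows of a transitively closed graph and an unobserved pair $e$, it is NP-hard to distinguish $\Theta_{\rm TAP}[e]\ge1-\varepsilon$ from $\Theta_{\rm TAP}[e]\le1/2+\varepsilon$.*

The proof is in Appendix A.5. The gap is the largest possible. By Lemma 3.13 and the proof of Lemma 3.19 of Richter et al. (2023), each score is either $0$ or at least $1/2$, and the zeros are easy to find. So additive error $1/4$ is achievable in polynomial time, and every smaller fixed error is NP-hard.

## 4 Discussion

At fixed density, the best guarantee available under a hereditary constraint can be reached without sampling from the constraint, and without knowing it. Whether the constraint helps is decided by six graph classes. For forbidden motifs, a Turán density decides how much it helps at low density. In the models of Theorem 3.2(b), a CSL method that beats the S-OIP by a non-vanishing margin must be using information beyond the observed rows of the graph.

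The results have limits. Theorems 3.3, 3.5 and 3.8 let $p\to\infty$ at fixed density, and the limit $\delta\downarrow0$ is taken afterwards. Densities that vanish with $p$ are treated only for the random models of Theorem 3.2(b). We prove no rates of convergence and report no simulations. The rank $k$ was chosen to suit the proof and should be tuned in applications. Finite-sample minimax bounds for sparse graphs remain open.

## Appendix A: Proofs

### Appendix A.1: Proof of Theorem 3.2

In case (a) put $\rho=1$. Write $e=[u,v]$, $e'=[u',v']$, $Y=E[e]-E[e']$ and

$$\Gamma_p(R)=\rho^{-1}\langle\operatorname{sgn}(R[e]-R[e'])\,Y\rangle .$$

Let $d'$ be the density of the subgraph on $V'$. By Chebyshev's inequality, $d/\rho$, $\hat d/\rho$ and $d'/\rho$ tend to $\delta$ in probability. Hence $k\to\infty$ in probability. The number $\kappa\le(2k^2+1)^k$ of strata satisfies $\kappa/(\rho N)\to0$ in probability.

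Let $D_u$ be the outdegree of $u$ within $U$, divided by $\rho(|U|-1)$. In case (a), $D_u\le1$. In case (b), $\mathbb ED_u^2\le1+1/(\rho(|U|-1))$. Thus $\mathbb E\langle D_u^2\rangle$ is bounded, and $d/\rho$ is bounded in $L^2$.

Any quantity $\rho^{-1}\langle hY\rangle$ with $|h|\le1$ is at most $2d/\rho$ in absolute value. Inequalities between such quantities that hold up to $o_P(1)$ therefore pass to expectations. By (2.1), it suffices to show that $\liminf\mathbb E\Gamma_p\ge\Gamma(Q)$ for the S-OIP, and that $\limsup\mathbb E\Gamma_p\le\Gamma(Q)$ for all GBPs in case (b).

**Step 1: the scores estimate stratum averages.** For $J\subseteq V'\setminus\{v\}$ put

$$a_J(c,v)=|\{i\in J\cap c:E[i,v]=1\}|/|J|.$$

Let $M[u,v]$ be the average of $E[\cdot,v]$ over the nodes of $U\setminus\{v\}$ in the stratum of $u$. It is given by the formula for $R$ with numerator $a_{U\setminus\{v\}}$ in place of $a_{\mathcal I_2}$. Hence

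$$\langle|R[e]-M[e]|\rangle\le\Big\langle\sum_c|a_{\mathcal I_2}(c,v)-a_{U\setminus\{v\}}(c,v)|\Big\rangle .$$

Condition on $G$ and $\mathcal I_1$, which determine the strata. Then $v$ is uniform in $V'$. Given $v$, each of $\mathcal I_2$ and $U\setminus\{v\}$ is a uniform subset of $V'\setminus\{v\}$, of size at least $N/2$. For such a subset $J$, the variable $a_J(c,v)$ has mean $a=a_{V'\setminus\{v\}}(c,v)$ and variance at most $a/|J|$. By Cauchy–Schwarz, the conditional expectation of the right-hand side is at most $2\sqrt{2\kappa d'/N}=o_P(\rho)$.

The score $R[u,v]$ depends only on $v$ and the stratum of $u$. So $Y$ may be replaced by $M[e]-M[e']$ in $\Gamma_p(R)$. Since $\operatorname{sgn}(s)\,t\ge|t|-2|s-t|$,

$$\Gamma_p(R)\ge\rho^{-1}\langle|M[e]-M[e']|\rangle-o_P(1). \tag{A1}$$

**Step 2: strata capture linear features.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X/(\rho\sqrt{|\mathcal I_1||V'|})$. We claim that $\sigma_i\le i^{-1/2}+o_P(1)$, uniformly in $i$. In case (a) this follows from $\sum\sigma_i^2\le1$.

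In case (b), that argument applies to the conditional mean of $X$ given the latent variables. For the remainder we use Theorem 5.2 of Lei and Rinaldo (2015). It states that if an undirected graph on $p$ nodes has independent edges with probabilities at most $\rho$, and $\rho p\ge\log p$, then its centred adjacency matrix has operator norm $O(\sqrt{\rho p})$ with probability tending to one. Apply this to the bipartite graph given by $X$. After scaling, the remainder has norm $O_P((\rho m)^{-1/2})$, which proves the claim.

A *feature* is a function $y=X^{\mathsf T}g/(\rho|\mathcal I_1|)$ on $V'$, where $g\in[-1,1]^{\mathcal I_1}$ is chosen independently of the split of $V'$ into $\mathcal I_2$ and $U$. Use norms with respect to the uniform measure on $V'$. The projection $\sum\beta_i\phi_i$ of $y$ is within $\sigma_{k+1}$ of $y$ in $L^2$, and $\sum\beta_i^2\le\sigma_1^2$. Also $\|\phi_i-\hat\phi_i\|_1\le2/k$. So $\hat y=\sum\beta_i\hat\phi_i$ is constant on strata, and

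$$\|y-\hat y\|_1\le\sigma_{k+1}+2\sigma_1/\sqrt k=o_P(1).$$

By Markov's inequality, the average of $|y-\hat y|$ over $U$ is also $o_P(1)$.

Fix $j$ and $L$. Let $\mathbf y$ be a vector of $j$ features, and let $h:\mathbb R^{4j}\to[-1,1]$ be $L$-Lipschitz. Consider $\rho^{-1}\langle h(\mathbf y_u,\mathbf y_v,\mathbf y_{u'},\mathbf y_{v'})Y\rangle$. Put $\eta_u=\min(2,L|\mathbf y_u-\hat{\mathbf y}_u|)$. Replacing $\mathbf y_u,\mathbf y_{u'}$ by $\hat{\mathbf y}_u,\hat{\mathbf y}_{u'}$ changes this quantity by at most

$$2\langle\eta_uD_u\rangle+2\langle\eta_u\rangle\langle D_u\rangle,$$

which is $o_P(1)$ by Cauchy–Schwarz. After this change, $Y$ may again be replaced by $M[e]-M[e']$. With (A1) we obtain

$$\Gamma_p(R)\ge\sup_h\ \rho^{-1}\langle h(\mathbf y_u,\mathbf y_v,\mathbf y_{u'},\mathbf y_{v'})\,Y\rangle-o_P(1). \tag{A2}$$

**Step 3: proof of (a).** Draw $b_1,\dots,b_j$ uniformly from $V$, independently of everything else. Use the features with $g_i=E[\cdot,b_i]$. Let $\nu_p$ be the empirical law of $(\mathbf y_u,\mathbf y_v,E[u,v])\in[0,1]^{2j+1}$ over $S$. The supremum in (A2) is a function $\Phi_L(\nu_p)$. By the Arzelà–Ascoli theorem, $\Phi_L$ is weakly continuous.

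Put $K(b,y)=\int W(x,b)W(x,y)\,dx$, and let $\xi_1,\xi_2,\dots$ be iid uniform. Let $\nu_\xi$ be the law, given $\xi$, of

$$\big((K(\xi_i,x_u))_{i\le j},\ (K(\xi_i,x_v))_{i\le j},\ E[u,v]\big)$$

in the model $Q$.

The expectation of a product of moments of $\nu_p$ is the probability that certain edges are present among the $b_i$ and finitely many nodes drawn from $\mathcal I_1$ and $U$. With probability tending to one these nodes are distinct, and then they are uniformly distributed. So the expectation converges to the corresponding one for $\nu_\xi$. By the Stone–Weierstrass theorem, $\nu_p\to\nu_\xi$ in law. Hence $\liminf\mathbb E\Gamma_p\ge\mathbb E\Phi_L(\nu_\xi)$.

Now let $u,v,u',v'$ be four distinct nodes in the model $Q$. Let $\mathcal G_j$ be generated by $\xi_1,\dots,\xi_j$ and by the values of $K(\xi_i,\cdot)$, $i\le j$, at these nodes. Letting $L\to\infty$ and then $j\to\infty$ gives, by martingale convergence,

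$$\liminf\mathbb E\Gamma_p\ge\mathbb E\big|\mathbb E[Y\mid\mathcal G_\infty]\big|.$$

It remains to show that $\mathcal G_\infty$ determines the four profiles almost surely. Define $(Tf)(x)=\int W(x,y)f(y)\,dy$ on $L^2$. By the law of large numbers,

$$(T^*Tf)(x_u)=\lim_{j\to\infty}\frac1j\sum_{i\le j}f(\xi_i)K(\xi_i,x_u).$$

Moreover $z_D=T^*1_D$, and the range of $T^*T$ is dense in the range of $T^*$. So the profiles are determined. Jensen's inequality gives $\mathbb E|\mathbb E[Y\mid\mathcal G_\infty]|\ge\Gamma(Q)$.

**Step 4: proof of (b).** Pairs $e,e'$ that share a node contribute $O(1/|U|)$ to the expectations below, so take them disjoint.

For $j$ dyadic intervals $D$, use the features with $g(i)=1_D(x_i)$. Given $x_u$, the feature at $u$ has mean $z_D(x_u)$ and variance at most $1/(\rho|\mathcal I_1|)\to0$. Given the latent variables and $X$, the mean of $Y/\rho$ is $W(x_u,x_v)-W(x_{u'},x_{v'})$. So for fixed $h$, the expectation of the average in (A2) converges to the expectation of this difference times $h$, with $h$ evaluated at the chosen profile coordinates. The supremum of these limits over $h$, $L$ and the intervals is $\Gamma(Q)$.

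For the upper bound, fix $\mathcal I$. Condition on the latent variables of $U$ and the edges inside $U$. Since $W(x,y)=w(x,z(y))$, the conditional law of the observed rows depends only on the profiles of $U$. The scores of any GBP are therefore conditionally independent of $Y$ given these profiles. Hence

$$\mathbb E[\operatorname{sgn}(R[e]-R[e'])Y]\le\mathbb E\big|\mathbb E[Y\mid\text{profiles}]\big|=\rho\,\Gamma(Q).\qquad\square$$

### Appendix A.2: Proof of Theorem 3.3

Call the two quantities $s_p$ and $t_p$, so that $s_p\ge t_p$. Let $Q$ satisfy $\mathcal C$ and have density $\delta$. The density of $G(p,Q)$ has variance $O(1/p)$, so $G(p,Q)\in\mathcal C_p(\delta)$ with probability tending to one. Theorem 3.2(b) with $\rho=1$ gives $\limsup s_p\le\mathrm{AUC}^*(Q)$. Hence $\limsup s_p\le\alpha(\mathcal C,\delta)$.

Now choose graphs attaining $t_p$. Pass to a subsequence along which $t_p$ tends to its limit inferior and the graphs converge to some $Q_0$. This model satisfies $\mathcal C$ and has density $\delta$. By Theorem 3.2(a),

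$$\liminf t_p\ge\mathrm{AUC}^*(Q_0)\ge\alpha(\mathcal C,\delta).$$

So both sequences converge to $\alpha(\mathcal C,\delta)$, and $Q_0$ attains it. $\square$

### Appendix A.3: Proof of Theorem 3.5

We first reduce a flat model to an ordered form. Ramsey's theorem is used in a similar way for uniformly dense hypergraphs by Reiher et al. (2018).

Call an array $(f_{ij})_{i\ne j\le n}$ *realizable* if some random graph has independent node pairs, has edge probabilities $f_{ij}$, and lies in $\mathcal C$ almost surely. The laws of the pairs range over a compact set, so the realizable arrays form a closed set. They are also closed under restriction to a subset of the indices. In a realization, every graph obtained by choosing an outcome of positive probability for each pair lies in $\mathcal C$.

A sequence of points $(\ell_i,r_i)\in[0,1]^2$ defines the array with $f_{ij}=\ell_i$ for $j<i$ and $f_{ij}=r_i$ for $j>i$.

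**Lemma A.1** *Suppose that a flat model of density $\delta$ satisfies the hereditary class $\mathcal C$. Then there is a set $\mathcal P\subseteq[0,1]^2$ whose convex hull contains $(\delta,\delta)$, such that every finite sequence of points of $\mathcal P$ defines a realizable array.*

*Proof* By (2.2) and Fubini's theorem, we can fix profiles $z_1,z_2,\dots$ with the following two properties, where $f_{ij}(x)=w(x,z_j)$.

1. $\int f_{ij}\,d\mu_{z_i}=\delta$ for all $i\neq j$.
2. For independent $x_i\sim\mu_{z_i}$, almost surely every finite restriction of $(f_{ij}(x_i))$ is realizable.

Indeed, almost every iid sequence of profiles has these properties.

Fix $n\ge2$, and round all values $f_{ij}(x)$ down to multiples of $1/n$. Consider a set of $2n+1$ indices with median $i$. Colour it by the set of pairs $(\ell,r)$ for which the following event has positive $\mu_{z_i}$-probability: the rounded value of $f_{ij}(x)$ is $\ell$ for all $n$ smaller indices $j$, and is $r$ for all $n$ larger ones. There are finitely many colours. By Ramsey's theorem we may pass to an infinite subsequence on which the colour is a constant set $\mathcal P_n$.

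Take any sequence of $n$ points of $\mathcal P_n$, and assign them to the indices $n+1,\dots,2n$. For each of these indices $i$, the rounded values towards the others agree with the assigned point on a set of $x_i$ of positive measure. These events are independent. By property 2, the array of the sequence is within $1/n$ of a realizable array.

Next put $L=n^2(n+1)$. Consider the index $i=L+1$ with its $L$ predecessors and its next $L$ successors. For given $x$, call a rounded value *frequent* on one side if it occurs there at least $n$ times. Outside finitely many null sets, every pair of a frequent left value and a frequent right value lies in $\mathcal P_n$. Values that are not frequent occupy at most a fraction $1/n$ of either side.

So the pair formed by the left and right means of $f_{ij}(x)$ is within $2/n$ of the convex hull of $\mathcal P_n$, in the maximum norm. By property 1 and convexity, so is $(\delta,\delta)$.

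By Carathéodory's theorem, three points of $\mathcal P_n$ suffice for this. Let $n\to\infty$ along a subsequence on which these three points converge, and let $\mathcal P$ consist of their limits. The lemma follows because realizability is preserved by restrictions and limits. $\square$

*Proof of Theorem 3.5* The infimum in Theorem 3.3 is attained. So statement 1 fails exactly when some flat model with density in $(0,1)$ satisfies $\mathcal C$.

Each of the six classes is satisfied by such a model.

- For $\mathcal O_1$ and $\mathcal O_2$, toss a fair coin for each pair. Then $W\equiv1/2$.
- For $\mathcal O_3$, take $W(x,y)=1\{x<1/2\}$. All profiles coincide.
- For $\mathcal O_4$, give each node a uniform position and an independent fair direction. The profile depends only on the position. Averaging over the direction of the source gives $\overline W\equiv1/2$.
- For $\mathcal O_5$, start from the previous model. Keep a uniformly chosen edge of each 2-cycle, and keep each other edge with probability $1/2$. This halves $W$, so $\overline W\equiv1/4$.
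- For $\mathcal O_6$, take complements.

Conversely, let a flat model of density $\delta\in(0,1)$ satisfy $\mathcal C$, and take $\mathcal P$ from Lemma A.1. We show that, for each $h$, the class $\mathcal C$ contains all $h$-node members of some $\mathcal O_i$. One index $i$ then occurs for infinitely many $h$, and heredity gives $\mathcal O_i\subseteq\mathcal C$. For nodes $i<j$, write the outcome of the pair as the word $E[i,j]E[j,i]$.

**Case 1: $\mathcal P$ meets the open square.** Realize a long constant sequence at such a point. Both marginals of every pair lie in $(0,1)$. So the support of each pair contains $\{00,11\}$ or $\{01,10\}$. By Ramsey's theorem, the same alternative holds for all pairs among some $h$ nodes. This gives all $h$-node members of $\mathcal O_1$ or of $\mathcal O_2$.

**Case 2: $\mathcal P$ contains $(0,0)$ and $(1,1)$.** Sequences of these two points give all hub graphs.

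**Case 3: neither holds.** Then $\mathcal P$ lies on the boundary of the square, and $(\delta,\delta)$ is not a convex combination of its diagonal points. So $\mathcal P$ contains points $\mathsf R=(\ell,r)$ with $r>\ell$ and $\mathsf L=(\ell',r')$ with $\ell'>r'$.

Realize a long sequence of consecutive blocks $(\mathsf R,\mathsf L)$. Colour each pair of blocks by the supports of the four node pairs between them. By Ramsey's theorem, the colour is constant on some $h$ blocks. Choosing one node from each block realizes any word in $\{\mathsf R,\mathsf L\}^h$, and the support of a pair depends only on its two letters. Think of $\mathsf R$ as facing right and $\mathsf L$ as facing left.

| Letters | Marginals | Outcome in a facing graph |
|---|---|---|
| $\mathsf{RR}$ | $(r,\ell)$ | $10$ |
| $\mathsf{LL}$ | $(r',\ell')$ | $01$ |
| $\mathsf{RL}$ | $(r,\ell')$ | $11$ |
| $\mathsf{LR}$ | $(r',\ell)$ | $00$ |

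The first two outcomes have probabilities at least $r-\ell>0$ and $\ell'-r'>0$. If the last two are also possible, we obtain all $h$-node members of $\mathcal O_4$.

Suppose that $11$ is impossible for $\mathsf{RL}$. Then $r+\ell'\le1$. Both terms are positive, so $r,\ell'\in(0,1)$. As the two points lie on the boundary, $\ell=r'=0$. The supports for $\mathsf{RR},\mathsf{LL},\mathsf{RL},\mathsf{LR}$ are therefore

$$\{10,00\},\qquad\{01,00\},\qquad\{10,01\},\qquad\{00\}.$$

These give all $h$-node members of $\mathcal O_5$.

Finally, suppose that $00$ is impossible for $\mathsf{LR}$. Complementing all graphs exchanges the roles of $\mathsf R$ and $\mathsf L$ and leads to the previous situation. So we obtain all $h$-node members of $\mathcal O_6$. $\square$

### Appendix A.4: Proof of Theorem 3.8

**Upper bound.** Let $B$ be admissible, with $n$ nodes and $\tau_Bn^2>0$ edges. Let $0<\theta\le1/2$. Give each node $u$ independent uniform labels $b_u,s_u\in V(B)$. Include the edge $u\to v$ with probability $\theta$ if $b_v=s_u$ and $b_u\to b_v$ is an edge of $B$, and never otherwise. Couple the two directions of each pair so that they never occur together.

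The resulting graph has no 2-cycles, and all children of a node have the same label $b$. A copy of some $F\in\mathcal F$ would therefore give a homomorphism $\widetilde F\to B$. So the model satisfies $\mathcal C$. This construction is a variant of the arc graph of $B$, and merging siblings corresponds to its left adjoint (see Foniok and Tardif 2015).

The density is $\delta=\theta\tau_B/n$, which can be any number in $(0,\tau_B/(2n)]$. The profile of $u$ is a function of $b_u$. Given $b_u$ and $b_v$, the edge probability is $\theta/n$ on the edges of $B$ and $0$ elsewhere. By Jensen's inequality,

$$\Gamma\le2\tau_B(1-\tau_B)\theta/n=2\delta(1-\tau_B).$$

Hence

$$\alpha(\mathcal C,\delta)\le\frac12+\frac{1-\tau_B}{2(1-\delta)}\qquad\text{for }0<\delta\le\frac{\tau_B}{2n}. \tag{A3}$$

**Lower bound.** Let $Q$ satisfy $\mathcal C$, and let $\nu$ be the law of a profile. We claim that

$$(\nu\otimes\nu)(\overline W>0)\le\tau. \tag{A4}$$

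Choose a measurable $\psi$ such that $\psi(z,s)$ has law $\mu_z$ when $s$ is uniform on $[0,1]$. Put $\chi(z,s,z')=1\{w(\psi(z,s),z')>0\}$.

Let $F\in\mathcal F$ have no 2-cycles. Its edges lie on distinct node pairs, so they are conditionally independent in $G(p,Q)$. Since $F$ almost surely does not occur,

$$\prod_{u\to v\text{ in }F}\chi(z_u,s_u,z_v)=0\quad\text{almost surely} \tag{A5}$$

for independent $z_v\sim\nu$ and independent uniform $s_v$.

We now show that (A5) survives the identification of nodes. Let $\zeta_1,\dots,\zeta_n$ be iid with law $\nu$. Let $\varphi:V(F)\to\{1,\dots,n\}$ take equal values on siblings and different values on the ends of each edge. Take a refining sequence of finite partitions that generates the Borel sets of the profile space.

For the $t$-th partition, and given $\zeta$, draw each $z_v$ independently from $\nu$ conditioned on the cell of $\zeta_{\varphi(v)}$. The joint law of the $z_v$ is absolutely continuous with respect to the product law, so (A5) still holds.

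Let $\chi_t$ be the conditional expectation of $\chi$ given $s$ and the cells of $z$ and $z'$. For an edge $u\to v$, the pairs $(z_u,z_v)$ and $(\zeta_{\varphi(u)},\zeta_{\varphi(v)})$ both have law $\nu\otimes\nu$ and lie in the same cells. By martingale convergence,

$$\mathbb E\big|\chi(z_u,s_u,z_v)-\chi(\zeta_{\varphi(u)},s_u,\zeta_{\varphi(v)})\big|\le2\|\chi-\chi_t\|_1\to0 .$$

It follows that $\prod_{u\to v}\chi(\zeta_{\varphi(u)},s_u,\zeta_{\varphi(v)})=0$ almost surely.

All factors with the same $u$ coincide, because $\varphi$ is constant on the children of $u$. Integrate over the independent variables $s_u$ and use (2.2). Almost surely, some edge $u\to v$ of $F$ has $\overline W(\zeta_{\varphi(u)},\zeta_{\varphi(v)})=0$.

There are only countably many pairs $(F,\varphi)$ up to isomorphism. So the graph with edges $\{(i,j):i\neq j,\ \overline W(\zeta_i,\zeta_j)>0\}$ is almost surely admissible. Its expected number of edges is $n(n-1)(\nu\otimes\nu)(\overline W>0)$, and this is at most $\tau n^2$. Letting $n\to\infty$ proves (A4).

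If $\tau=0$, then (A4) forces $\delta=0$. In general it gives

$$\Gamma(Q)\ge2\delta\,(\nu\otimes\nu)(\overline W=0)\ge2\delta(1-\tau),$$

which is (3.1). The remaining statements follow from (3.1) and (A3). $\square$

**The Example.** For the feed-forward loop, $\widetilde F$ has a loop, so every $B$ is admissible.

For the path with $h$ edges, $\widetilde F=F$. An admissible $B$ is acyclic, and grouping its nodes by the length of the longest path ending there gives at most $h$ independent sets. Hence $\tau\le(h-1)/(2h)$, and the transitive tournament on $h$ nodes attains this. For the diamond, $\widetilde F$ is the path with two edges.

For a directed cycle, $\widetilde F=F$, and transitive tournaments give $\tau\ge1/2$. We show by induction that an admissible $B$ on $n$ nodes has at most $n^2/2$ edges. This is clear if $B$ has no 2-cycle. Otherwise take a 2-cycle. A third node joined to it by three edges would create a directed triangle through both its nodes, and thus closed walks of every length at least 2. So deleting the two nodes removes at most $2n-2=(n^2-(n-2)^2)/2$ edges.

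### Appendix A.5: Proof of Theorem 3.9

It is NP-hard to decide whether an undirected graph $H_0$ on $r$ vertices has an independent set of size $t$, where $1\le t\le r$ (Karp 1972). We amplify by the standard blow-up for counting independent sets (see Sinclair 1993).

Put $\beta=2r$. Replace each vertex of $H_0$ by $2\beta$ independent copies, and each edge by a complete bipartite graph. Add an independent set $J$ of $(2t-1)\beta$ vertices, joined to all the others. Call the result $H$, and let $n$ be its number of vertices. All its degrees are at least two.

The causal graph consists of the vertices of $H$, one further node $v$, and $n$ intervened nodes for each edge $uu'$ of $H$. Each of these intervened nodes has edges exactly to $u$, $u'$ and $v$. With no other edges, this graph is transitively closed.

In a graph of $\mathcal X$, an edge $x\to y$ requires that every intervened node reaching $x$ also reaches $y$. Here an intervened node counts as reaching itself. Since all degrees in $H$ are at least two, the only possible edges are the observed ones and the edges $u\to v$ with $u\in V(H)$. The observed edges into $V(H)$ are forced.

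Let $O$ be the set of vertices of $H$ with no edge to $v$. The edge from an intervened node to $v$ is forced if both ends of its $H$-edge lie in $O$, and is free otherwise. So under the uniform law on $\mathcal X$, the set $O$ has weight $2^{-n\,e(O)}$, where $e(O)$ counts the edges of $H$ inside $O$. Moreover $\Theta_{\rm TAP}[u,v]=\mathbb P[u\notin O]$.

The sets that are not independent have total weight at most $1$. An independent set either lies in $J$ or avoids $J$. Put $Z_1=2^{(2t-1)\beta}$, and let $Z_0$ count the independent sets avoiding $J$. Fix $u\in J$.

If $H_0$ has an independent set of size $t$, then $Z_0\ge2^{2t\beta}$, and

$$\mathbb P[u\in O]\le\frac{Z_1/2+1}{Z_0}\le2^{-\beta}.$$

Otherwise $Z_0\le2^r2^{(2t-2)\beta}=2^{-r}Z_1$, and

$$\mathbb P[u\in O]\ge\frac{Z_1/2}{Z_1+Z_0}\ge\frac1{2(1+2^{-r})}.$$

For large $r$ these are the two alternatives of the theorem. The construction has polynomial size. $\square$
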